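# The Exact Limit of Label Uncertainty Constraints on Intrinsic Robustness for Gaussian Inputs under ℓp Perturbations, p > 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Evans proposed to tighten intrinsic robustness limits by requiring the error region to have high average label uncertainty. We determine how far this can go for standard Gaussian inputs, when the dimension $n$ grows and the parameters and the histogram of label uncertainty stay fixed. Let $s$ be the largest measure of a region that meets the uncertainty constraint, and let the error rate be $\alpha<s$. For every labeling, the constraint does asymptotically no more than replace $\alpha$ by $\alpha/s$. Under $\ell_p$ perturbations with $p>2$, it does exactly this whenever label uncertainty is invariant under a transitive group of coordinate permutations, such as cyclic shifts. Intrinsic robustness at radius $\epsilon$ then tends to $1-\Phi(\Phi^{-1}(\alpha/s)+\epsilon)$, with no symmetry assumed of the classifier. The worst-case error of this formula is $\Theta((\log n)^{-p/2})$ for finite $p$ and $\exp(-(1+o(1))\epsilon\sqrt{2\log n})$ for $p=\infty$. For $p=2$ the formula can fail by a constant.

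## 1 Introduction

Concentration of measure limits the adversarial robustness of every imperfect classifier (Gilmer et al., 2018; Mahloujifar et al., 2019a). On image benchmarks, however, the estimated limits lie far above the robustness of trained models (Mahloujifar et al., 2019b; Prescott et al., 2021). Zhang and Evans (2022) attributed part of this gap to labels. Trained models tend to err on inputs about which annotators disagree, so they restricted the concentration problem to regions of high average label uncertainty. In one CIFAR-10 setting with $\ell_\infty$ perturbations, this lowered the estimated limit from 90% to about 82%.

Their estimates come from a heuristic search. A search can exhibit a region that expands slowly, but a limit on robustness requires that every admissible region expands quickly. To our knowledge, the only such bound available, even for Gaussian inputs, is the one that discards the label constraint. This leaves open how much the constraint can lower intrinsic robustness, and which properties of the labels matter. (Appendix A discusses related work.)

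**Contributions.** We answer these questions for standard Gaussian inputs of growing dimension, with a fixed histogram of label uncertainty. The histogram determines the largest measure $s$ of a region that meets the constraint. We first prove a ceiling: no labeling makes the constraint asymptotically stronger than raising the error rate from $\alpha$ to $\alpha/s$ (Section 3).

We then prove a matching lower bound on adversarial risk for every $p>2$ and every labeling whose uncertainty is invariant under a transitive group. An explicit example shows that our remainder terms are sharp (Section 4). The lower bound comes from a strengthened Gaussian isoperimetric inequality, in which the size of an arbitrary set may be measured on any invariant subpopulation of constant mass.

Finally, we show that the limit persists without symmetry if no bounded set of coordinates predicts label uncertainty. For $\ell_\infty$ perturbations and invariant labels, the rescaling also extends to a class of correlated Gaussians and to a separated Gaussian mixture (Section 5).

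**Notation.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $B_p$ for the closed unit $\ell_p$ ball. The $\epsilon$-expansion of $E\subseteq\mathbb R^n$ is $E_\epsilon=E+\epsilon B_p$, and $d_p(x,E)$ is the $\ell_p$ distance from $x$ to $E$. The exponent conjugate to $p$ is $q$, and $\|\Sigma\|$ is the operator norm. Define
$$R_\epsilon(t)=\Phi(\Phi^{-1}(t)+\epsilon),\qquad R_\epsilon(0)=0,\quad R_\epsilon(1)=1 .$$
This function is increasing and concave on $[0,1]$, since $R_\epsilon'(\Phi(a))=\varphi(a+\epsilon)/\varphi(a)$. Error regions and labels are Borel. All measures are completed, so expansions and projections of Borel sets are measurable.

## 2 Preliminaries

**Adversarial Risk.** Let $\mu$ be the input distribution and $c$ the concept function. A classifier $f$ has error region $E=\{f\ne c\}$, risk $\mu(E)$ and adversarial risk $\mu(E_\epsilon)$.

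**Label Uncertainty.** Let $\eta(x)$ be the distribution of labels at $x$. Zhang and Evans assign to $x$ the score
$$\mathrm{lu}(x)=1-[\eta(x)]_{c(x)}+\max_{y\ne c(x)}[\eta(x)]_y\in[0,2].$$
The label uncertainty $\mathrm{LU}(E)$ of a region is the $\mu$-average of this score over $E$. Every $[0,2]$-valued Borel function is the score of a binary problem, with any concept: take $[\eta]_c=1-\mathrm{lu}/2$.

**Definition 2.1 (Constrained Concentration; Zhang and Evans, 2022).** A region $E$ is *feasible* if $\mu(E)\ge\alpha$ and $\mathrm{LU}(E)\ge\gamma$. The constrained concentration function is
$$h=\inf\{\mu(E_\epsilon): E\text{ is feasible}\}.$$

They show that $1-h$ is the intrinsic robustness, that is, the best adversarial robustness, of the classifiers whose error regions are feasible.

**Gaussian Concentration.** For $\mu=\mathcal N(0,I_n)$ and $p\ge2$, the Gaussian isoperimetric inequality and the inclusion $B_2\subseteq B_p$ give
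$$\mu(E_\epsilon)\ge R_\epsilon(\mu(E)). \tag{2.1}$$
Coordinate half-spaces attain equality (see Prescott et al., 2021). Without the label constraint, the value of the problem is therefore $R_\epsilon(\alpha)$.

## 3 Label Uncertainty Can at Most Rescale the Error Rate

We first identify the statistic of the labels that governs our results.

**Definition 3.1 (Uncertain Share).** The *histogram* $\pi$ of a labeling is the law of $\mathrm{lu}(x)$ for $x\sim\mu$. Let $Q$ be its nondecreasing quantile function. The *uncertain share* is
$$s=\max\Big\{t\in(0,1]:\int_{1-t}^1(Q(z)-\gamma)\,dz\ge0\Big\}.$$

For nonatomic $\mu$, this is the largest measure of a region with $\mathrm{LU}\ge\gamma$.

**Standing Assumptions.** The histogram $\pi$ and the parameters $\alpha,\gamma,p$ and $\epsilon>0$ are fixed as $n\to\infty$, and implicit constants may depend on them. The mean of $\pi$ is less than $\gamma$ and $\pi([\gamma,2])>0$, so that $0<s<1$. We take $0<\alpha<s$; no region is feasible when $\alpha>s$.

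Theorem 3.2, proven in Appendix C.1, bounds the effect of the constraint for all labelings.

**Theorem 3.2 (Ceiling).** *Let $\mu=\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal, and let $p\in[2,\infty]$. Every labeling with histogram $\pi$ satisfies*
$$h\le R_\epsilon(\alpha/s)+O\big(\sqrt{\|\Sigma\|/n}\big).$$

**Remark 3.3.** For $\Sigma=I_n$, the value $h$ thus lies between $R_\epsilon(\alpha)$ and $R_\epsilon(\alpha/s)+o(1)$. The lower end is attained when the score is a monotone function of one coordinate. The upper bound comes from a classifier that errs only on the most uncertain inputs within a coordinate half-space of measure about $\alpha/s$.

## 4 Invariant Labels Attain the Ceiling

How ambiguous an image is should not change when the image is shifted. We model this by a group $G$ of coordinate permutations that acts transitively on $\{1,\dots,n\}$, such as the cyclic shifts of a single-channel image. A set, function or measure is *invariant* if $G$ preserves it. A labeling is invariant if its score $\mathrm{lu}$ is. Nothing is assumed about the classifier.

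Theorem 4.1, proven in Appendix C.4, is our main result.

**Theorem 4.1.** *Let $\mu=\mathcal N(0,I_n)$ and choose any transitive group in each dimension. Let $\mathrm{Err}_n$ be the supremum of $|h-R_\epsilon(\alpha/s)|$ over all invariant labelings with histogram $\pi$. Then*
$$\mathrm{Err}_n=\begin{cases}R_\epsilon(\alpha/s)-R_\epsilon(\alpha)\ \text{ for all large }n, & p=2,\\[2pt] \Theta\big((\log n)^{-p/2}\big), & 2<p<\infty,\\[2pt] \exp\big(-(1+o(1))\,\epsilon\sqrt{2\log n}\big), & p=\infty.\end{cases}$$

For $p>2$, therefore, every invariant labeling attains the ceiling in the limit. The limit depends on the histogram alone, and not on where the uncertain inputs lie.

The lower bound on $h$ follows from the next inequality, proven in Appendix C.3.

**Theorem 4.2 (Isoperimetry from an Invariant Subpopulation).** *Fix $p\in(2,\infty]$, $\epsilon>0$, $\beta\in(0,1)$ and $D\ge1$. Let $\mu=\mathcal N(0,I_n)$, and let $\nu\le D\mu$ be an invariant probability measure. Every Borel set $E$ with $\nu(E)\ge\beta$ satisfies*
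$$\mu(E_\epsilon)\ge R_\epsilon(\beta)-\begin{cases}O\big((\log n)^{-p/2}\big),&p<\infty,\\[2pt] \exp\big(-(1-o(1))\,\epsilon\sqrt{2\log n}\big),&p=\infty,\end{cases}$$
*uniformly in $G$, $\nu$ and $E$.*

Inequality (2.1) is the case $\nu=\mu$, where no remainder is needed. To see the difference, suppose a classifier errs on half of an invariant region of mass 2% and nowhere else. Then (2.1) guarantees adversarial risk $R_\epsilon(0.01)$, whereas Theorem 4.2 guarantees $R_\epsilon(0.5)-o(1)$.

**Remark 4.3.** The limit alone has a short proof. One spends a small part of the radius to pass from $\nu$ to $\mu$, and the rest on (2.1). That argument leaves a remainder of order $\log\log n/\sqrt{\log n}$. The sharp remainder requires making both moves at once. We show that a near-optimal set singles out one coordinate, and that $\nu$ is nearly a product across that coordinate. The isoperimetric move then takes place in that coordinate while the passage from $\nu$ to $\mu$ takes place in the others.

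**Remark 4.4 (Illustration).** Zhang and Evans use $\gamma=0.17$ and report a mean score below $0.1$ on CIFAR-10. Since $s\gamma$ is at most the mean score, $s<0.59$. Choose $\epsilon\approx0.12$, so that $1-R_\epsilon(0.08)$ equals their label-free estimate of 90%. Our formula then gives robustness below 84%, and their constrained estimate is about 82%. This is only an illustration, since CIFAR-10 is not Gaussian and our remainder bounds are not small at its dimension.

## 5 Relaxing Symmetry and Independence

The following three results are proven in Appendix C.5. The first replaces symmetry by the condition that no bounded set of coordinates predicts the score.

**Theorem 5.1 (Labels without Symmetry).** *Let $\mu=\mathcal N(0,I_n)$ and $p>2$. Consider labelings with histogram $\pi$ such that, for every fixed $k$ and $z$,*
$$\max_{|J|\le k}\mathrm{Var}\big(\Pr[\mathrm{lu}(x)\ge z\mid x_J]\big)\to0 .$$
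*Then $h\to R_\epsilon(\alpha/s)$.*

The second allows long-range correlations between coordinates.

**Theorem 5.2 (Correlated Inputs).** *Let $p=\infty$ and fix $c_0\in(0,1)$. Let $\mu=\mathcal N(0,\Sigma)$ be invariant, where $\Sigma$ is positive definite with unit diagonal and $\|\Sigma\|\le n^{1-c_0}$. For invariant labelings with histogram $\pi$, we have $h\to R_\epsilon(\alpha/s)$.*

The third concerns the Gaussian mixture model that Zhang and Evans analyzed without the label constraint under $\ell_2$ perturbations. We take its mean vector to have equal entries.

**Theorem 5.3 (Gaussian Mixture).** *Let $p=\infty$, fix $\vartheta>\epsilon/2$, and assume $2\alpha<s$. Let $\mu=\frac12\mathcal N(-\vartheta\mathbf 1,I_n)+\frac12\mathcal N(\vartheta\mathbf 1,I_n)$. For invariant labelings that have histogram $\pi$ under each component, $h\to\frac12R_\epsilon(2\alpha/s)$. Without the label constraint, the limit is $\frac12R_\epsilon(2\alpha)$.*

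## 6 Conclusion

On high-dimensional standard Gaussian inputs, a label uncertainty constraint can do no more than divide the error rate by the uncertain share. For $p>2$ and invariant labels it does exactly that, and we have determined the worst-case rate of convergence. Whether the same rescaling holds for natural image distributions remains open.

## Appendix A Related Work

### A.1 Limits on Adversarial Robustness

Mahloujifar et al. (2019b) and Prescott et al. (2021) estimate concentration without labels. Zhang and Evans (2022) introduce the constrained problem and study its empirical version. Their exact Gaussian mixture result concerns the unconstrained problem. Liehr (2026) studies Cheeger's problem for Gaussian mixtures, also without labels. Bhagoji et al. (2019) obtain label-dependent limits by optimal transport, for a risk that compares the prediction with the label of the unperturbed input.

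### A.2 Isoperimetry under Symmetry

The closest mathematical result is Theorem 1.8 of Keller, Mossel and Sen (2012), a Gaussian analogue of the theorem of Kahn, Kalai and Linial (1988). It states that an invariant set of measure $t$ has $\ell_\infty$ boundary measure at least a constant times $t(1-t)\sqrt{\log n}$. Our Lemmas C.1 and C.2 are a version of this known phenomenon, included because we need the constant. They use the semigroup proof of Talagrand's (1994) inequality (Cordero-Erausquin and Ledoux, 2012; Chatterjee, 2014) and the iteration of Aida and Stroock (1994). Theorem 4.2 differs in that the set is arbitrary and only the measure used to weigh it is invariant.

Austin (2016) shows that $\ell_\infty$-Lipschitz functions are close to functions of boundedly many coordinates, and our proof of Theorem 5.1 uses his argument. Barthe and Huou (2014) study uniform enlargement for product measures. Our proof of Theorem 4.2 uses the stability theorem of Barchiesi and Julin (2017) and a reduction to fibers in the manner of Ehrhard (1983).

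## Appendix B Known Results

Here $\mu=\mathcal N(0,I_n)$.

**Isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). For measurable $A$ and $r\ge0$, we have $\mu(A+rB_2)\ge R_r(\mu(A))$.

**Stability** (Barchiesi and Julin, 2017, Theorem 1). Let $n\ge2$, $\mu(A)=\Phi(a)$ and $r>0$. There is a half-space $H$ with $\mu(H)=\mu(A)$ and
$$\mu(A+rB_2)-\Phi(a+r)\ge C(a,r)\,\mu(A\triangle H)^2,$$
where $C(a,r)$ is positive, continuous and independent of $n$.

**The Ornstein–Uhlenbeck Semigroup.** Let $\hat F(k)$, $k\in\mathbb N^n$, be the coefficients of $F$ in the orthonormal Hermite basis, and write $|k|=\sum_ik_i$. The operator $P_t$ multiplies $\hat F(k)$ by $e^{-t|k|}$. For $F$ in the Gaussian Sobolev space, $\nabla P_tF=e^{-t}P_t\nabla F$ and
$$\mathbb E\|\nabla F\|_2^2=\sum_k|k|\hat F(k)^2,\qquad \mathrm{Var}\,F=2\int_0^\infty e^{-2t}\,\mathbb E\|P_t\nabla F\|_2^2\,dt .$$
Hypercontractivity (Nelson, 1973) states that $\|P_tF\|_{L^2}\le\|F\|_{L^r}$ for $r\ge1+e^{-2t}$.

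## Appendix C Proofs of Main Results

### C.1 Proof of Theorem 3.2

We first show that a bounded function is nearly uncorrelated with most coordinate half-spaces. Write $H_i(b)=\{x_i\le\Phi^{-1}(b)\}$. By Mehler's formula, the covariance matrix of the indicators of $H_1(b),\dots,H_n(b)$ is $\sum_{j\ge1}a_j^2\Sigma^{\circ j}$. Here $\Sigma^{\circ j}$ is the entrywise power and $\sum_j a_j^2=b(1-b)\le1/4$. Entrywise multiplication by a correlation matrix does not increase the operator norm, so this matrix has norm at most $\|\Sigma\|/4$. A $[0,2]$-valued function $g$ has variance at most $1$, so Cauchy–Schwarz gives
$$\sum_i\mathrm{Cov}(g,\mathbf 1_{H_i(b)})^2\le\|\Sigma\|/4. \tag{C.1}$$

Let $U$ be a set of measure $s$ on which the score is largest, with ties split arbitrarily. We may take $U\supseteq U_+=\{\mathrm{lu}\ge\gamma\}$. Since $s<1$, continuity in Definition 3.1 gives $\int_U(\mathrm{lu}-\gamma)\,d\mu=0$. Hence the functions
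$$g_+=(\mathrm{lu}-\gamma)\mathbf 1_{U_+},\qquad g_-=(\gamma-\mathrm{lu})\mathbf 1_{U\setminus U_+}$$
have the same mean $N$, which depends only on $\pi$ and $\gamma$. If $N=0$, take $U=U_+$.

Put $\beta=\alpha/s$ and $\delta=\sqrt{\|\Sigma\|/n}$, and let $0<\zeta<(1-\beta)/2$. Apply (C.1) to $\mathbf 1_U$ and $g_-$ with $b=\beta+\zeta$, and to $g_+$ with $b=\beta+2\zeta$. For some $i$, all three covariances are at most $\delta$ in absolute value. The set
$$E=\big(U\cap H_i(\beta+\zeta)\big)\cup\big(U_+\cap H_i(\beta+2\zeta)\big)$$
then satisfies
$$\mu(E)\ge\alpha+s\zeta-\delta,\qquad \int_E(\mathrm{lu}-\gamma)\,d\mu\ge N\zeta-2\delta,\qquad \mu(E_\epsilon)\le R_\epsilon(\beta+2\zeta). \tag{C.2}$$
If $N=0$, the label constraint holds automatically because $E\subseteq U_+$. In either case, $E$ is feasible for $\zeta=C\delta$ with a suitable constant $C$. By concavity, $R_\epsilon(\beta+2\zeta)\le R_\epsilon(\beta)+2\zeta/\beta$.

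Finally, if $C\delta\ge(1-\beta)/2$, the theorem follows from $h\le1$, which holds because $U$ is feasible. ∎

### C.2 Comparing Invariant Measures

In this subsection, $\mu=\mathcal N(0,I_n)$, $n\ge2$ and $p>2$. Define $\lambda>0$ and $\psi$ by
$$\frac4{\lambda^2}=\frac2{\log n}+n^{-(1-2/p)},\qquad \psi(z)=(1+z)^4e^{1-z}.$$
Thus $\lambda=(1-o(1))\sqrt{2\log n}$.

**Lemma C.1.** *Every invariant $F$ in the Gaussian Sobolev space satisfies $\mathrm{Var}\,F\le4\lambda^{-2}\,\mathbb E\|\nabla F\|_q^2$.*

*Proof.* By transitivity, all partial derivatives of $F$ have the same law. Let $r=\max(q,1+e^{-2t})\le2$. Hypercontractivity, Jensen's inequality and $\|\cdot\|_r\le\|\cdot\|_q$ give
$$\mathbb E\|P_t\nabla F\|_2^2\le n\|\partial_1F\|_{L^r}^2=n^{1-2/r}\big(\mathbb E\|\nabla F\|_r^r\big)^{2/r}\le n^{-\min(\tanh t,\,1-2/p)}\,\mathbb E\|\nabla F\|_q^2. \tag{C.3}$$
Insert this into the variance identity. The substitution $z=\tanh t$ gives
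$$2\int_0^\infty e^{-2t}n^{-\tanh t}dt=\int_0^1\frac{2n^{-z}}{(1+z)^2}\,dz\le\frac2{\log n},$$
and the other term of the minimum contributes at most $n^{-(1-2/p)}$. ∎

**Lemma C.2.** *For every nonempty invariant measurable set $S$ and every $\delta\ge0$,*
$$\mu(S)\,\mu\{d_p(\cdot,S)\ge\delta\}\le\psi(\lambda\delta).$$

*Proof.* Let $F$ be $d_p(\cdot,S)$ minus its mean. It is invariant, and $\|\nabla F\|_q\le1$ almost everywhere. Put $\Lambda(b)=\mathbb Ee^{b\lambda F}$ for $|b|<1$. Applying Lemma C.1 to $e^{b\lambda F/2}$ gives $\Lambda(b)\le\Lambda(b/2)^2/(1-b^2)$. Since $\mathbb EF=0$, we have $\Lambda(b/2^j)^{2^j}\to1$. Iterating, and using $1-b^24^{-j}\ge(1-b^2)^{4^{-j}}$, we obtain
$$\Lambda(b)\le\prod_{j\ge0}(1-b^24^{-j})^{-2^j}\le(1-b^2)^{-2}.$$
For $0\le b<1$, the product in the lemma is at most
$$e^{-b\lambda\delta}\Lambda(b)\Lambda(-b)\le e^{-b\lambda\delta}(1-b)^{-4}.$$
Take $b=\lambda\delta/(1+\lambda\delta)$. ∎

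The next lemma applies to functions that need not be invariant.

**Lemma C.3.** *Let $\nu\le D\mu$ be an invariant probability measure. Let $\chi$ be nondecreasing and right-continuous on $[0,\infty)$, with $\chi(0)=0$. Suppose measurable functions $F_1,F_2:\mathbb R^n\to[0,1]$ satisfy*
$$F_2(y)\le F_1(x)+\chi(\|x-y\|_p)\quad\text{for all }x,y.$$
*Then*
$$\int F_2\,d\nu\le\int F_1\,d\mu+4D\int_0^\infty\psi(\lambda\delta)\,d\chi(\delta).$$

*Proof.* Averaging both functions over $G$ preserves the hypothesis and both integrals. We may therefore assume they are invariant.

Let $m_1$ be a $\mu$-median of $F_1$ and $m_2$ a $\nu$-median of $F_2$. Consider $\nu(F_2>t)-\mu(F_1>t)$. It is at most $\nu(F_2>t)$ for $t\ge m_1$, at most $\mu(F_1\le t)$ for $t<m_2$, and at most zero for $m_2\le t<m_1$. Integrating over $t$ gives
$$\int F_2\,d\nu-\int F_1\,d\mu\le\int(F_2-m_1)_+\,d\nu+\int(m_2-F_1)_+\,d\mu .$$

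The invariant sets $S_1=\{F_1\le m_1\}$ and $S_2=\{F_2\ge m_2\}$ satisfy $\mu(S_1)\ge1/2$ and $\mu(S_2)\ge1/(2D)$. By hypothesis, the two integrands on the right are at most $\chi(d_p(\cdot,S_1))$ and $\chi(d_p(\cdot,S_2))$. Lemma C.2 bounds both $\nu\{d_p(\cdot,S_1)\ge\delta\}$ and $\mu\{d_p(\cdot,S_2)\ge\delta\}$ by $2D\psi(\lambda\delta)$. Integrating these bounds against $d\chi$ finishes the proof. ∎

Take $F_2=\mathbf 1_E$, $F_1=\mathbf 1_{E_\delta}$ and $\chi=\mathbf 1_{[\delta,\infty)}$. For every Borel set $E$ and every $\delta>0$, we obtain
$$\mu(E_\delta)\ge\nu(E)-4D\psi(\lambda\delta). \tag{C.4}$$

We also need to know that resampling one coordinate barely moves an invariant measure. Let $\mathbb E_1$ denote Gaussian integration over $x_1$.

**Lemma C.4.** *Let $\nu\le D\mu$ be an invariant probability measure. If $F$ is $L$-Lipschitz for the $\ell_2$ norm, then*
$$\Big|\int(F-\mathbb E_1F)\,d\nu\Big|\le L\sqrt{D/n}.$$

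*Proof.* Let $W=d\nu/d\mu$. The integral equals $\sum_{k:k_1>0}\hat F(k)\hat W(k)$. By Cauchy–Schwarz, its square is at most $L^2\sum_{k:k_1>0}\hat W(k)^2/|k|$. By transitivity, this last sum is unchanged when coordinate $1$ is replaced by any other. It therefore equals
$$\frac1n\sum_{k\ne0}\frac{\#\{i:k_i>0\}}{|k|}\hat W(k)^2\le\frac{\mathbb EW^2}n\le\frac Dn. \qquad∎$$

### C.3 Proof of Theorem 4.2

We begin with a local form of the Gaussian isoperimetric inequality. For a set close to a half-space, it gives the full isoperimetric gain while using only short moves parallel to the boundary. Probabilities and expectations in the lemma are standard Gaussian, in any dimension.

**Lemma C.5.** *Fix $a\in\mathbb R$ and $\epsilon>0$, and set $B=|a|+\epsilon+1$ and $\kappa=1/(256B)$. For every $\rho\in(0,1]$ there is $\xi>0$, independent of the dimension, with the following property. Let $u,v$ be measurable extended-real functions such that $\Pr[|u-a|>\xi]\le\xi$ and*
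$$v(x)\ge u(y)-\kappa\|x-y\|_2^2\quad\text{whenever }\|x-y\|_2\le\rho .$$
*Then $\mathbb E\,\Phi(v+r)\ge R_r(\mathbb E\,\Phi(u))$ for all $r\in(0,\epsilon]$.*

*Proof.* Put $\tau=\rho/(8B)$ and take $\xi\le\tau/2$. Let $t_0$ be a median of $u$, so $|t_0-a|\le\xi$. For $z>0$ define
$$m_+(z)=\Pr[u>t_0+z],\qquad M_+(z)=\Pr[v>t_0+z],$$
$$m_-(z)=\Pr[v<t_0-z],\qquad M_-(z)=\Pr[u<t_0-z].$$
Let $(m,M)$ be either $(m_+,M_+)$ or $(m_-,M_-)$. The function $m$ is nonincreasing. Since $v\ge u$, we have $m\le1/2$ and $m(\tau)\le\xi$. The hypothesis and Gaussian isoperimetry give
$$M(z-\kappa d^2)\ge R_d(m(z))\qquad(0\le d\le\rho,\ z>\kappa d^2).$$
We claim that, for small enough $\xi$,
$$\int_0^\infty M(z)e^{-Bz-z^2/2}dz\ge\int_0^\infty m(z)e^{Bz-z^2/2}dz. \tag{C.5}$$

Let $d(z)=\min(8Bz,\rho)$ and $\sigma(z)=z-\kappa d(z)^2$. Then $\sigma'=1-d/16$ on $(0,\tau)$ and $\sigma'=1$ on $(\tau,\infty)$. So $\sigma$ is an increasing bijection of $(0,\infty)$ with $\sigma(z)\le z$. After this change of variables, the left side of (C.5) is at least
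$$\int_0^\infty R_{d(z)}(m(z))\,\sigma'(z)\,e^{-Bz-z^2/2}dz .$$

*The range $z<\tau$.* Concavity and $m\le1/2$ give $R_d(m)\ge2\Phi(d)\,m\ge(1+d/2)m$. For $d\in[0,1]$ we have
$$(1+d/2)(1-d/16)\ge1+13d/32\ge e^{d/4}.$$
Since $e^{d/4}=e^{2Bz}$ on this range, the integrand dominates the one on the right of (C.5).

*The range $z>\tau$.* Concavity gives $R_\rho(m)\ge Km$, where $K=R_\rho(\xi)/\xi\to\infty$ as $\xi\to0$. The ratio
$$\int_\tau^te^{Bz-z^2/2}dz\Big/\int_\tau^te^{-Bz-z^2/2}dz$$
is bounded over $t\in(\tau,\infty]$. Choose $\xi$ so that $K$ exceeds this bound. Being nonincreasing, $m$ is almost everywhere on this range a nonnegative mixture of indicators of intervals $(\tau,t)$. The required comparison of integrals over $(\tau,\infty)$ follows, and (C.5) is proved.

Now write
$$\mathbb E\Phi(v+r)-\Phi(t_0+r)=\int_0^\infty\big[M_+(z)\varphi(t_0+r+z)-m_-(z)\varphi(t_0+r-z)\big]dz,$$
$$\mathbb E\Phi(u)-\Phi(t_0)=\int_0^\infty\big[m_+(z)\varphi(t_0+z)-M_-(z)\varphi(t_0-z)\big]dz .$$
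For $|b|\le B$, the ratio $\varphi(b\pm z)/\varphi(b)$ lies between $e^{-Bz-z^2/2}$ and $e^{Bz-z^2/2}$. Applying (C.5) to both pairs therefore yields
$$\mathbb E\Phi(v+r)\ge\Phi(t_0+r)+\frac{\varphi(t_0+r)}{\varphi(t_0)}\big(\mathbb E\Phi(u)-\Phi(t_0)\big).$$
The right side is a tangent line of the concave function $R_r$, evaluated at $\mathbb E\Phi(u)$. It is thus at least $R_r(\mathbb E\Phi(u))$. ∎

*Proof of Theorem 4.2.* Put $a=\Phi^{-1}(\beta)$. We may assume $\mu(E_\epsilon)\le\Phi(a+\epsilon)$, since otherwise there is nothing to prove. All $o(1)$ terms below are uniform in $G$, $\nu$ and $E$.

**Step 1: $E_\epsilon$ is close to a coordinate half-space.** Let $\delta=(\log n)^{-1/4}$, $\epsilon'=\epsilon-\delta$ and $A=E_\delta$. By (C.4), $\mu(A)\ge\beta-o(1)$. Since $A+\epsilon'B_2\subseteq E_\epsilon$, isoperimetry gives $\mu(A)\le\Phi(a+\delta)$. It follows that
$$\mu(A+\epsilon'B_2)-R_{\epsilon'}(\mu(A))=o(1).$$
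By stability, there is a Euclidean unit vector $w$ such that $H=\{\langle w,x\rangle\le a\}$ satisfies $\mu(A\triangle H)=o(1)$.

Suppose $\|z\|_p\le\epsilon'$ and $\|z\|_2\le2\epsilon$. Then $A+z\subseteq E_\epsilon$. Cauchy–Schwarz applied to the density of the shifted Gaussian gives
$$\mu\big((H+z)\setminus E_\epsilon\big)\le e^{\|z\|_2^2/2}\mu(H\setminus A)^{1/2}=o(1). \tag{C.6}$$
Comparing measures, we obtain $\langle w,z\rangle\le\epsilon+o(1)$.

The choice $z=\epsilon'w/\max(\|w\|_p,1/2)$ now shows that $\|w\|_p\to1$. For finite $p$ we have $\|w\|_p^p\le\|w\|_\infty^{p-2}$, so $\|w\|_\infty\to1$ in all cases. Relabel the coordinates so that $|w_1|\to1$. Then (C.6) with $z=\epsilon'w$, together with the upper bound on $\mu(E_\epsilon)$, gives
$$\mu\big(E_\epsilon\,\triangle\,\{\mathrm{sgn}(w_1)\,x_1\le a+\epsilon\}\big)=o(1). \tag{C.7}$$

**Step 2: passing to fibers.** Let $r=\epsilon-n^{-1/4}$, which is at least $\epsilon/2$ for large $n$. Let $E'=E+n^{-1/4}B_2$, so that $E'_r\subseteq E_\epsilon$. Define functions $g,v$ of the last $n-1$ coordinates by
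$$\Phi(g)=\mathbb E_1\mathbf 1_{E'},\qquad\Phi(v+r)=\mathbb E_1\mathbf 1_{E_\epsilon}.$$
By (C.7), $v\to a$ in $\mu$-probability. The function $(1-n^{1/4}d_2(\cdot,E))_+$ lies between $\mathbf 1_E$ and $\mathbf 1_{E'}$, so Lemma C.4 gives
$$\int\Phi(g)\,d\nu\ge\beta-\sqrt D\,n^{-1/4}. \tag{C.8}$$

Let $x,y\in\mathbb R^{n-1}$ with $d=\|x-y\|_p\le r$. The fiber of $E_\epsilon$ over $x$ contains an expansion of the fiber of $E'$ over $y$. The radius of this expansion is $r$ if $p=\infty$, and $(r^p-d^p)^{1/p}\ge r-r^{1-p}d^p$ otherwise. One-dimensional isoperimetry gives
$$v(x)\ge g(y)\quad(p=\infty),\qquad v(x)\ge g(y)-r^{1-p}d^p\quad(p<\infty). \tag{C.9}$$

**Step 3: passing from $\nu$ to $\mu$.** Take $\kappa$ from Lemma C.5 and fix $0<\rho\le\min(1,\epsilon/4)$. Define
$$u(z)=\inf_{\|x-z\|_2\le\rho}\big\{v(x)+\kappa\|x-z\|_2^2\big\}.$$
Then $u\le v$, and the pair $(u,v)$ satisfies the displayed hypothesis of Lemma C.5.

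Suppose $\|z-y\|_p\le r-\rho$. If $p=\infty$, then (C.9) gives $u(z)\ge g(y)$.

If $p<\infty$, put $L=2^p(\epsilon/2)^{1-p}$ and also require $L\rho^{p-2}\le\kappa$, which is possible because $p>2$. For $\|x-z\|_2\le\rho$,
$$r^{1-p}\|x-y\|_p^p\le L\|z-y\|_p^p+L\|x-z\|_2^p\le L\|z-y\|_p^p+\kappa\|x-z\|_2^2 .$$
So (C.9) gives $u(z)\ge g(y)-L\|z-y\|_p^p$.

Since $\Phi$ is 1-Lipschitz and $r-\rho\ge\epsilon/4$, we conclude that for all $y,z$,
$$\Phi(g(y))\le\Phi(u(z))+\chi(\|z-y\|_p),\qquad \chi(d)=\begin{cases}\mathbf 1\{d\ge r-\rho\},&p=\infty,\\ \max(L,(4/\epsilon)^p)\,d^p,&p<\infty.\end{cases}$$
As $\chi$ is nondecreasing, this remains true when $g$ and $u$ are regarded as functions on $\mathbb R^n$. Lemma C.3 and (C.8) give
$$\mathbb E\,\Phi(u)\ge\beta-\sqrt D\,n^{-1/4}-\Delta,\qquad\Delta=4D\int_0^\infty\psi(\lambda t)\,d\chi(t). \tag{C.10}$$
For finite $p$, we have $\Delta=O(\lambda^{-p})=O((\log n)^{-p/2})$. For $p=\infty$,
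$$\Delta=4D\psi(\lambda(r-\rho))=\exp\big(-(\epsilon-\rho+o(1))\sqrt{2\log n}\big).$$

**Step 4: applying local isoperimetry.** We have $\Phi(u)\le\Phi(v)$, $\Phi(v)\to\beta$ in $L^1(\mu)$, and $\mathbb E\Phi(u)\ge\beta-o(1)$. Hence $u\to a$ in probability, and Lemma C.5 applies for large $n$. Together with (C.10), it gives
$$\mu(E_\epsilon)=\mathbb E\,\Phi(v+r)\ge R_r(\mathbb E\,\Phi(u))\ge R_\epsilon(\beta)-O(n^{-1/4}+\Delta).$$
The last inequality holds because $R_r(t)$ is smooth near $(r,t)=(\epsilon,\beta)$. This proves the claim for finite $p$. For $p=\infty$, it follows because $\rho$ can be arbitrarily small. ∎

### C.4 Proof of Theorem 4.1

We first merge the two feasibility constraints into one.

**Lemma C.6.** *There is a bounded function $W:[0,2]\to[0,\infty)$, depending only on $\pi$ and $\gamma$, with $\int W\,d\pi=1$ and the following property. For any $\mu$ and any labeling with histogram $\pi$, every feasible $E$ satisfies $\int_EW(\mathrm{lu})\,d\mu\ge\alpha/s$.*

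*Proof.* If $\pi((\gamma,2])=0$, then $s=\pi(\{\gamma\})$, and every feasible set lies in $\{\mathrm{lu}=\gamma\}$ up to a null set. Take $W=\mathbf 1_{[\gamma,2]}/s$.

Otherwise put $z_0=Q(1-s)$. The identity $\int_{1-s}^1(Q-\gamma)=0$ forces $z_0<\gamma$. Take
$$W(z)=\frac{(z-z_0)_+}{s(\gamma-z_0)}.$$
The same identity gives $\int W\,d\pi=1$. For feasible $E$,
$$\int_E(\mathrm{lu}-z_0)_+\,d\mu\ge(\gamma-z_0)\mu(E)\ge(\gamma-z_0)\alpha.\qquad∎$$

**Upper bounds on $\mathrm{Err}_n$.** For an invariant labeling, $d\nu=W(\mathrm{lu})\,d\mu$ is an invariant probability measure with $\nu\le D\mu$, where $D=\sup W$. For $p>2$, Theorem 4.2 with $\beta=\alpha/s$ bounds $h$ from below. For $p=2$, inequality (2.1) gives $h\ge R_\epsilon(\alpha)$. In each case, Theorem 3.2 bounds $h$ from above with the smaller error $O(n^{-1/2})$.

**The example for $p=2$.** Let $\mathrm{lu}(x)=Q\big(1-\Phi(n^{-1/2}\sum_ix_i)\big)$, which is invariant and has histogram $\pi$. The half-space $\{n^{-1/2}\sum_ix_i\le\Phi^{-1}(\alpha)\}$ is feasible because $\alpha<s$. Hence $h=R_\epsilon(\alpha)$.

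**The example for $p>2$.** Let
$$\mathrm{lu}(x)=Q\big(1-\Phi(\max_ix_i)^n\big).$$
This score has histogram $\pi$, is invariant under all permutations, and is nonincreasing in each coordinate. Define $T$ by $\Phi(T)^n=s$. Then $n(1-\Phi(T))\to\log(1/s)$ and $T\sim\sqrt{2\log n}$. The set $U=\{\max_ix_i\le T\}$ has $\mathrm{LU}(U)=\gamma$.

Let $a=\Phi^{-1}(\alpha/s)$, take $n$ large enough that $T>a$, and put $E=U\cap\{x_1\le a\}$. Then $\mu(E)=\Phi(a)\Phi(T)^{n-1}\ge\alpha$. The coordinates are independent conditionally on $E$, and also conditionally on $U$. Each is stochastically no larger given $E$ than given $U$. Thus $\mathrm{LU}(E)\ge\mathrm{LU}(U)$, and $E$ is feasible.

For $p=\infty$, we have $\mu(E_\epsilon)=\Phi(a+\epsilon)\Phi(T+\epsilon)^{n-1}$. Mills' ratio gives
$$1-\Phi(T+\epsilon)^{n-1}\sim\log(1/s)\,e^{-\epsilon T-\epsilon^2/2}.$$
Hence $R_\epsilon(\alpha/s)-h\ge\exp(-(1+o(1))\epsilon\sqrt{2\log n})$.

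For finite $p$, we have $E_\epsilon\subseteq\{x_1\le a+\epsilon\}$. The event $\max_{i\ge2}x_i>T+1/T$ is independent of $x_1$, and its probability tends to $1-s^{1/e}>0$. On this event, for large $n$, membership in $E_\epsilon$ requires
$$x_1\le a+(\epsilon^p-T^{-p})^{1/p}\le a+\epsilon-\frac{T^{-p}}{p\,\epsilon^{p-1}}.$$
Hence $R_\epsilon(\alpha/s)-h=\Omega(T^{-p})=\Omega((\log n)^{-p/2})$. ∎

### C.5 Proofs of the Results in Section 5

Throughout, $W$ is the function from Lemma C.6 and $D=\sup W$. Theorem 3.2 supplies the upper bounds in Theorems 5.1 and 5.2.

*Proof of Theorem 5.1.* The function $W(\mathrm{lu})$ is a finite-mass mixture of the indicators $\mathbf 1\{\mathrm{lu}\ge z\}$. By Minkowski's inequality and dominated convergence, for each fixed $k$,
$$\max_{|J|\le k}\big\|\mathbb E[W(\mathrm{lu})\mid x_J]-1\big\|_{L^2}\to0. \tag{C.11}$$

Let $E$ be feasible, fix $\delta\in(0,\epsilon)$, and put $F=(\delta-d_p(\cdot,E))_+$. Then $\|\nabla F\|_2\le\|\nabla F\|_q\le1$. Fix $t>0$ small enough that $r=1+e^{-2t}\ge q$. The Hermite expansion gives $\|F-P_tF\|_{L^2}^2\le t$.

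Since $\sum_i\mathbb E|\partial_iF|^r\le1$, the set $J=\{i:\mathbb E|\partial_iF|^r\ge1/k\}$ has at most $k$ elements. The Gaussian Poincaré inequality in the other coordinates, followed by hypercontractivity, gives
$$\big\|P_tF-\mathbb E[P_tF\mid x_J]\big\|_{L^2}^2\le\sum_{i\notin J}\|\partial_iF\|_{L^r}^2\le k^{-\tanh t}.$$
So $F$ is within $\zeta=\sqrt t+k^{-(\tanh t)/2}$ in $L^2$ of a $[0,\delta]$-valued function of $x_J$. Using $\mathrm{Var}\,W(\mathrm{lu})\le D$, (C.11) and Lemma C.6,
$$\delta\,\mu(E_\delta)\ge\mathbb EF\ge\mathbb E[F\,W(\mathrm{lu})]-\zeta\sqrt D-o(1)\ge\delta\alpha/s-\zeta\sqrt D-o(1).$$
Let $n\to\infty$, then $k\to\infty$, then $t\to0$. This gives $\mu(E_\delta)\ge\alpha/s-o(1)$, uniformly over feasible $E$. Apply (2.1) to $E_\delta$ with radius $\epsilon-\delta$, and let $\delta\to0$. ∎

*Proof of Theorem 5.2.* The rows of $\Sigma^{1/2}$ are unit vectors, so $\Sigma^{1/2}B_2\subseteq B_\infty$ and (2.1) remains valid. Let $P_t$ be the Ornstein–Uhlenbeck semigroup of $\mu$. For invariant $F$,
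$$\mathrm{Var}\,F=2\int_0^\infty e^{-2t}I(t)\,dt,\qquad I(t)=\mathbb E\|\Sigma^{1/2}P_t\nabla F\|_2^2 .$$
By the Hermite expansion, $I$ is nonincreasing and log-convex.

Put $V=\mathbb E\|\nabla F\|_1^2$. Since $|\Sigma_{ij}|\le1$, we have $I(0)\le V$. The proof of (C.3) uses only invariance and hypercontractivity, so $I(t)\le n^{1-c_0-\tanh t}V$. Choose $t_1$ with $\tanh t_1=1-c_0/2$. Log-convexity and monotonicity give
$$I(t)\le n^{-(c_0/2)\min(t/t_1,1)}\,V.$$
Thus Lemma C.1 holds for $\mu$ with some $\lambda\to\infty$. The proofs of Lemmas C.2 and C.3 then apply unchanged, and so does (C.4).

By Lemma C.6, (C.4) and (2.1), every feasible $E$ has $\mu(E_\epsilon)\ge R_{\epsilon-\delta}(\alpha/s-o(1))$ for each fixed $\delta\in(0,\epsilon)$. Let $\delta\to0$. ∎

*Proof of Theorem 5.3.* Let $\mu_\pm$ be the two components. Each is a translate of the standard Gaussian by an invariant vector, so (C.4) applies to each. For feasible $E$, put $\beta_\pm=\int_EW(\mathrm{lu})\,d\mu_\pm$. Lemma C.6 gives $\beta_++\beta_-\ge2\alpha/s$. For fixed $\delta\in(0,\epsilon)$, inequalities (C.4) and (2.1) give
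$$\mu(E_\epsilon)\ge\tfrac12\big[R_{\epsilon-\delta}(\beta_+)+R_{\epsilon-\delta}(\beta_-)\big]-o(1)\ge\tfrac12R_{\epsilon-\delta}(2\alpha/s)-o(1).$$
The first step uses uniform continuity of $R_{\epsilon-\delta}$. The second holds because this function is increasing, concave and zero at zero. Letting $\delta\to0$ proves the lower bound.

For the upper bound, let $S=\{n^{-1}\sum_ix_i\ge\epsilon/2\}$. Since $\vartheta>\epsilon/2$, we have $\mu_+(S)\to1$ and $\mu_-(S_\epsilon)\to0$. Construct $E$ as in Appendix C.1 for $\mu_+$, with $2\alpha$ in place of $\alpha$ and a small fixed $\zeta>0$.

By (C.2), the measure constraint holds with constant slack. The label constraint either holds with constant slack or holds pointwise. Therefore $E\cap S$ is feasible under $\mu$ for large $n$, and its expansion has measure at most $\frac12R_\epsilon(2\alpha/s+2\zeta)+o(1)$. Let $\zeta\to0$.

Without the label constraint, the same argument applies with $s=1$, $W=1$ and $E$ a coordinate half-space. ∎
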